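\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{On the complexity of refined projection for invariant subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies refined projection for subspaces. Given a matrix $A$ of order $n$ with $\|A\|\le1$ and a search space, the task is to find a $p$-dimensional subspace of the search space with the least residual norm. When $p$ is part of the input, this minimum is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$, even in a Krylov subspace. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can always reach the residual norm $\eps^{1/2+\gamma}$, for a fixed $\gamma>0$, when $\eps$ is attainable. The paper also gives a polynomial-time method that comes within a factor $64p^{3/2}\kappa$ of every competing subspace, up to a prescribed tolerance. Here $\kappa$ is the condition number of the Ritz vectors of the competitor. The exponent of $\kappa$ cannot be lowered unless $\mathrm P=\mathrm{NP}$.
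\end{abstract}

\section{Introduction}
A projection method for a large eigenvalue problem first builds a search space, for instance by the Arnoldi or the Jacobi-Davidson process, and then extracts approximations from it. The usual extraction is the Rayleigh-Ritz projection. Its vectors can be poor even when the search space is good \cite{JS}. The refined projection of Jia \cite{Jia97} therefore replaces a Ritz vector by the vector of least residual norm for the same Ritz value. Jia \cite{Jia04} and Ravibabu \cite{Ravi} compared the residual norms of the two vectors, the latter with the aim of predicting the least residual norm cheaply. Recently, Shao \cite{Shao} showed that a randomized projection recovers a simple eigenpair at the optimal rate.

These results treat one vector at a time. However, an eigensolver that locks or deflates several eigenvalues accepts a whole subspace as invariant \cite{BBM,KS}. The backward error of this step is the residual norm of the subspace, and vectors with small residual norms can span a subspace with a large one. Thus the question of \cite{Ravi} has a counterpart for subspaces. Can one find, or at least predict, the least residual norm among the $p$-dimensional subspaces of a search space?

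The same minimum occurs in control theory. It is the distance from a linear system to the nearest system with $p$ uncontrollable modes. For $p=1$ this is Paige's distance to uncontrollability \cite{Eising,Paige}, for which polynomial-time methods exist \cite{BLO,Gu}. For general $p$ there are characterizations as optimization problems \cite{BEGM,KMNT}. There is also the staircase algorithm, which can overlook a nearby degenerate system \cite{EM}. To our knowledge, the complexity of the problem has not been determined.

This paper shows that the answer is negative unless $\mathrm P=\mathrm{NP}$, and it identifies the factor that an efficient method has to lose. Let the matrix have order $n$ and norm at most one, let $p$ be part of the input, and fix a small $\gamma>0$.
\begin{itemize}
\item The least residual norm is NP-hard to approximate within $2^{\mathrm{poly}(n)}$, even in a Krylov subspace. It is also NP-hard to tell whether it is at most $\eps$ or exceeds $\eps^{1/2+\gamma}$. So almost half of the attainable digits can be out of reach.
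\item One polynomial-time method comes within a factor $64p^{3/2}\kappa$ of every competing subspace, up to a prescribed tolerance, where $\kappa$ is the condition number of the Ritz vectors of that subspace. It needs no separation of eigenvalues.
\item It is NP-hard to replace $\kappa$ by $\kappa^{1-\gamma}$, even with an extra factor $2^{\mathrm{poly}(n)}$ and even if only $\gamma p$ dimensions have to be returned.
\end{itemize}

Section 2 states the problem. Section 3 describes the method and bounds its residual norm. Section 4 encodes systems of linear equations in Krylov subspaces. Section 5 proves the main results, and Section 6 gives the implementation details and an example. Section 7 compares the results with earlier work.

\section{Rayleigh-Ritz and refined projections for subspaces}
Let $A$ be a complex matrix of order $n$, and let $\V\subset\C^n$ have dimension $k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let the columns of $Q$ be an orthonormal basis of a subspace $\X$. The \emph{residual norm} of $\X$ is
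\begin{equation}\label{rho}
\rho(\X)=\|AQ-Q(Q^*AQ)\|=\max\{\dist(Ax,\X):x\in\X,\ \|x\|=1\}.
\end{equation}
It is the least norm of a perturbation of $A$ that makes $\X$ invariant. The Rayleigh-Ritz projection offers the invariant subspaces of the compression of $A$ to $\V$. The refined problem asks for
\[
\rho_p=\min\{\rho(\X):\X\subset\V,\ \dim\X=p\},\qquad 1\le p\le k.
\]
In particular, $\rho_1$ is the residual norm of a refined vector, minimized over all complex shifts.

For a square matrix $M$, let $\kappa(M)$ be the infimum of $\|T\|\|T^{-1}\|$ over all $T$ for which $T^{-1}MT$ is diagonal. It is infinite if there is no such $T$. Put $\kappa(\X)=\kappa(Q^*AQ)$. This is the condition number of the Ritz vectors of $\X$.

In statements about complexity, all input numbers have rational real and imaginary parts, and subspaces are given by bases. Polynomial time refers to the number of bits of the input.

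The following lemma collects three standard facts.
\begin{lem}\label{basic}
Let $\dim\X=p$. Let $q_1,\dots,q_p\in\X$ be Schur vectors of the compression of $A$ to $\X$, and put $\X_j=\spn\{q_1,\dots,q_j\}$ and $\theta_j=q_j^*Aq_j$.

\noindent a) $\rho(\X_j)\le\rho(\X)$ for all $j$. Hence $\rho_1\le\rho_2\le\dots\le\rho_k$.

\noindent b) If $A$ is normal, then $\|(A-\theta_jI)q_j\|^2\le j\rho(\X)^2$.

\noindent c) If the columns of $Y$ are a basis of $\X$, then $\rho(\X)\le\|AY-Y\Theta\|/\sigma_{\min}(Y)$ for every matrix $\Theta$ of order $p$.
\end{lem}
\begin{proof}
a) For $x\in\X_j$, the orthogonal projection of $Ax$ onto $\X$ lies in $\X_j$.

b) Let $P_j$ be the orthogonal projector onto $\X_j$, with $P_0=0$. Normality gives $\|A^*P_j\|_F=\|AP_j\|_F$. Subtracting $\|P_jAP_j\|_F^2$ from the squares and using part (a), we get
\[
\|P_jA(I-P_j)\|_F^2=\|(I-P_j)AP_j\|_F^2\le j\rho(\X)^2.
\]
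The vector $(A-\theta_jI)q_j$ is the orthogonal sum of $P_{j-1}A(I-P_{j-1})q_j$ and $(I-P_j)Aq_j$. Their squared norms are at most $(j-1)\rho(\X)^2$ and $\rho(\X)^2$.

c) For $x=Ya$ we have $\dist(Ax,\X)\le\|(AY-Y\Theta)a\|$ and $\|a\|\le\|x\|/\sigma_{\min}(Y)$.
\end{proof}

\section{Comparison of residual norms}
Lemma \ref{basic}(c) suggests looking for approximate eigenvectors that are as independent as possible. In this section $\|A\|\le1$, and a tolerance $0<\delta\le1$ is fixed. For $y\in\V$ and $\theta\in\C$, put
\[
r(y,\theta)=\big(\|(A-\theta I)y\|^2+\delta^2\|y\|^2\big)^{1/2}.
\]
For a proper subspace $\Z$ of $\V$, define
\begin{equation}\label{mu}
\mu(\Z)=\max\Big\{\frac{\dist(y,\Z)}{r(y,\theta)}:0\ne y\in\V,\ \theta\in\C\Big\}.
\end{equation}
Clearly $\mu(\Z)\le1/\delta$. The choice $y\perp\Z$, $\theta=0$ shows that $\mu(\Z)\ge1/2$. We call a pair $(y,\theta)$ with $y\in\V$ \emph{admissible for $\Z$} if
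\[
r(y,\theta)\le1\qquad\text{and}\qquad\dist(y,\Z)\ge\mu(\Z)/32.
\]
Section 6 shows how to compute such a pair. The following \emph{exchange method} uses these pairs to increase a volume. Exchanges of this kind are familiar from rank-revealing factorizations \cite{GE} and barycentric spanners \cite{AK}.

\begin{enumerate}
\item For $i=1,\dots,p$, choose a pair $(y_i,\theta_i)$ admissible for $\spn\{y_1,\dots,y_{i-1}\}$.
\item For each $i$, find a pair $(y,\theta)$ admissible for $\Z_i=\spn\{y_j:j\ne i\}$. If $\dist(y,\Z_i)>2\dist(y_i,\Z_i)$ for some $i$, replace $(y_i,\theta_i)$ by $(y,\theta)$ for one such $i$ and repeat this step.
\item Otherwise return $\widehat\X=\spn\{y_1,\dots,y_p\}$.
\end{enumerate}

The first theorem compares $\widehat\X$ with every other set of $p$ approximate eigenvectors.

\begin{thm}\label{exchange}
The exchange method stops after at most $p\log_2(64/\delta)$ replacements, and $\dim\widehat\X=p$. Let $W$ be any matrix with $p$ independent columns in $\V$, and let $\Omega$ be any diagonal matrix of order $p$. Then
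\begin{equation}\label{nu}
\rho(\widehat\X)\le64p\,\nu,\qquad\text{where}\quad
\nu=\frac{\|AW-W\Omega\|_F+\delta\|W\|_F}{\sigma_{\min}(W)}.
\end{equation}
\end{thm}
\begin{proof}
Put $Y=[y_1\cdots y_p]$ and $\Theta=\diag(\theta_i)$. After the first step, the volume $\det(Y^*Y)^{1/2}$ is at least $64^{-p}$. Each replacement at least doubles it. It never exceeds $\delta^{-p}$, because $\|y_i\|\le1/\delta$. This proves the first two assertions.

Let $w_j$ be the columns of $W$, and $\omega_j$ the diagonal entries of $\Omega$. As $\dim\Z_i=p-1$, there is a unit vector $a$ with $Wa\perp\Z_i$. Therefore
\[
\sum_j\dist(w_j,\Z_i)^2\ge\|Wa\|^2\ge\sigma_{\min}(W)^2,
\qquad\text{while}\qquad
\sum_jr(w_j,\omega_j)^2\le\nu^2\sigma_{\min}(W)^2.
\]
Thus $\mu(\Z_i)\ge1/\nu$. When the method stops, it follows that
\[
\dist(y_i,\Z_i)\ge\mu(\Z_i)/64\ge1/(64\nu)\qquad\text{for all }i.
\]
The $i$th diagonal entry of $(Y^*Y)^{-1}$ is $\dist(y_i,\Z_i)^{-2}$. Taking the trace gives $1/\sigma_{\min}(Y)\le64\sqrt p\,\nu$. Since $\|AY-Y\Theta\|_F\le\sqrt p$, Lemma \ref{basic}(c) proves (\ref{nu}).
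\end{proof}

\subsection{Comparison of the exchange method with refined projection}
Two choices of $W$ turn Theorem \ref{exchange} into a comparison with the best subspace.

\begin{thm}\label{compare}
For every $p$-dimensional subspace $\X\subset\V$,
\begin{equation}\label{up1}
\rho(\widehat\X)\le64p^{3/2}\,\kappa(\X)\,(\rho(\X)+\delta).
\end{equation}
Moreover,
\begin{equation}\label{up2}
\rho(\widehat\X)\le64p^{2}\,\kappa(A)^2\,(\rho_p+\delta).
\end{equation}
\end{thm}
\begin{proof}
Each bound is trivial if its condition number is infinite. Let $Q$ be an orthonormal basis of $\X$, let $Q^*AQ=T\Omega T^{-1}$ with $\Omega$ diagonal, and put $W=QT$. Then $AW-W\Omega=(AQ-QQ^*AQ)T$. So
\[
\nu\le\sqrt p\,\|T\|\|T^{-1}\|\,(\rho(\X)+\delta),
\]
and (\ref{up1}) follows by taking the infimum over $T$.

Next, let $\rho(\X)=\rho_p$. Write $A=T\Lambda T^{-1}$ with $\Lambda$ diagonal, and put $\kappa=\|T\|\|T^{-1}\|$. By (\ref{rho}), the subspace $T^{-1}\X$ has residual norm at most $\kappa\rho_p$ for the normal matrix $\Lambda$. By Lemma \ref{basic}(b), it has an orthonormal basis $Q'$ with $\|\Lambda Q'-Q'\Omega\|_F\le p\kappa\rho_p$ for a diagonal $\Omega$. The choice $W=TQ'$ gives $\nu\le\kappa(p\kappa\rho_p+\sqrt p\,\delta)$. This proves (\ref{up2}).
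\end{proof}

The factor $\kappa(\X)$ enters (\ref{up1}) because the method works with a basis of approximate eigenvectors. One might hope to avoid it by working with orthonormal bases. The next section prepares the proof that no efficient method avoids it, unless $\mathrm P=\mathrm{NP}$.

\section{Krylov subspaces from linear equations}
Consider $k$ linear equations in $d$ unknowns,
\begin{equation}\label{sys}
a_i^Tw=c_i,\qquad i=1,\dots,k,
\end{equation}
where $a_i\in\mathbb Z^d$ and the $c_i$ are nonzero integers. We construct a Krylov subspace with one Ritz vector for each equation. A set of these vectors will span a good subspace when its equations are consistent.

Fix an integer $m\ge1$. Put $c=(c_1,\dots,c_k)^T$, $\xi_i=i+1$, and
\[
\Xi=\diag(\xi_1,\dots,\xi_k),\qquad B=[a_1\cdots a_k],\qquad
G=\begin{bmatrix}B\Xi^{m-1}\\ \vdots\\ B\Xi\\ B\end{bmatrix}\in\mathbb Z^{md\times k}.
\]
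Let $\Gamma$, $t$ and $\eps$ be rational numbers with
\begin{equation}\label{par}
\Gamma\ge\max\{24,\ \|\Xi^m+I\|,\ \|G\|,\ \|c\|\},\qquad0<t\le1/\Gamma,\qquad0<\eps\le t^{m+1}.
\end{equation}
Note that $\Gamma>k+1$ and $\Gamma\ge\|B\|$. Put
\[
K=\Gamma^3t^{-m},\qquad n=k+md+1.
\]
Write a vector of $\C^n$ as $(u,f_1,\dots,f_m,g)$ with $u\in\C^k$, $f_j\in\C^d$ and $g\in\C$. Define real matrices $A$ and $U$, of sizes $n\times n$ and $n\times k$, by
\begin{align*}
A(u,f_1,\dots,f_m,g)&=\big(t\Xi u,\ Bu-t^mf_m,\ f_1,\dots,f_{m-1},\ \eps t^{-m}c^T(\Xi^m+I)^{-1}u\big),\\
Uy&=\big(t^m(\Xi^m+I)y,\ t^{m-1}B\Xi^{m-1}y,\dots,tB\Xi y,\ By,\ 0\big).
\end{align*}
Substitution gives
\begin{equation}\label{arn}
AU=tU\Xi+\eps\,e_nc^T,\qquad e_n^TU=0,
\end{equation}
where $e_n$ is the last coordinate vector. Also,
\begin{equation}\label{Ub}
t^m\|y\|\le\|Uy\|\le\Gamma t^m\|y\|+\|Gy\|\le2\Gamma\|y\|.
\end{equation}
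The search space is $\V=\range U$. By (\ref{arn}), the columns of $U$ are its Ritz vectors.

\begin{lem}\label{structure}
The space $\V$ has dimension $k$ and equals $\spn\{v,Av,\dots,A^{k-1}v\}$ for an explicit rational vector $v$. Further, $\|A\|\le2\Gamma$ and $\kappa(A)\le K$.
\end{lem}
\begin{proof}
Let $y_0$ have the entries $1/\big(c_i\prod_{l\ne i}(\xi_i-\xi_l)\big)$, and put $v=Uy_0$. For $j\le k-2$ we have $c^T\Xi^jy_0=0$, since this is a divided difference of $\xi^j$ of order $k-1$. Hence (\ref{arn}) gives $A^jv=t^jU\Xi^jy_0$ for $j\le k-1$. The $\xi_i$ are distinct and $y_0$ has no zero entry, so these vectors span $\V$. The dimension is $k$ by (\ref{Ub}).

From the definition of $A$ and (\ref{par}),
\[
\|A\|\le t(k+1)+\|B\|+1+\eps t^{-m}\|c\|\le\Gamma+3\le2\Gamma.
\]

Let $D=\diag(t^mI_k,\ t^{m-1}I_d,\dots,tI_d,\ I_d,\ 1)$, whose condition number is $t^{-m}$. Then
\[
D^{-1}AD=t\begin{bmatrix}\Xi&0\\E&R\end{bmatrix},
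\]
where
\[
Eu=\big(Bu,0,\dots,0,\ \eps t^{-1}c^T(\Xi^m+I)^{-1}u\big),\qquad
R(f_1,\dots,f_m,g)=(-f_m,f_1,\dots,f_{m-1},0).
\]
Here $\|E\|\le2\Gamma$, and $R$ is normal with norm one. As $\|\Xi^{-1}\|=1/2$, the matrix $Z=\sum_{j\ge0}R^jE\,\Xi^{-j-1}$ satisfies $\|Z\|\le2\Gamma$ and $Z\Xi-RZ=E$. Thus $\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right]$ transforms $D^{-1}AD$ into the normal matrix $t\diag(\Xi,R)$. Therefore $\kappa(A)\le(1+2\Gamma)^2t^{-m}\le K$.
\end{proof}

For $S\subset\{1,\dots,k\}$, let $\C^S$ consist of the vectors of $\C^k$ supported on $S$. Let $P_S$ be the orthogonal projector onto $\C^S$. The next lemma treats consistent sets of equations.

\begin{lem}\label{complete}
Suppose that the equations (\ref{sys}) with $i\in S$ have a common solution $w$ with $\|w\|\le\Gamma$. Then $\X=U\C^S$ has dimension $|S|$, and
\[
\rho(\X)\le\Gamma\eps,\qquad\kappa(\X)\le K.
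\]
\end{lem}
\begin{proof}
For $y\in\C^S$ we have $c^Ty=w^TBy$, and $By$ is a block of $Uy$. Since $U\Xi y\in\X$, equation (\ref{arn}) gives
\[
\dist(AUy,\X)=\eps|c^Ty|\le\eps\Gamma\|Uy\|.
\]
By (\ref{arn}) again, the columns of $U$ indexed by $S$ are Ritz vectors of $\X$. By (\ref{Ub}), their condition number is at most $2\Gamma t^{-m}\le K$.
\end{proof}

For the converse we must control all subspaces of $\V$, including those not spanned by Ritz vectors. The following lemma is the first step.

\begin{lem}\label{coord}
Let $P$ be an orthogonal projector of rank $q$ on $\C^k$ with $\|(I-P)\Xi P\|\le\psi$. Then $\|P-P_S\|\le2k\psi$ for some set $S$ of size $q$.
\end{lem}
\begin{proof}
The commutator $\Xi P-P\Xi=(I-P)\Xi P-P\Xi(I-P)$ is block off-diagonal with respect to $P$, so its norm is at most $\psi$. Its entries are $(\xi_i-\xi_j)P_{ij}$. Hence $|P_{ij}|\le\psi$ for $i\ne j$, and $P$ is within $k\psi$ of its diagonal part. By Weyl's inequalities, the $q$ largest diagonal entries are within $k\psi$ of $1$, and the others are within $k\psi$ of $0$. Let $S$ index the former.
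\end{proof}

We say that $\Gamma$ \emph{refutes} a set $S$ if there is a vector $y$ with
\begin{equation}\label{cert}
y\in\C^S,\qquad Gy=0,\qquad c^Ty=1,\qquad\|y\|\le\Gamma.
\end{equation}
For $m=1$, such a vector proves that the equations in $S$ are inconsistent. By (\ref{Ub}), $Uy$ has norm of order $t^m$, whereas $AUy$ is at distance $\eps$ from $\V$. The next theorem shows that a subspace cannot escape this obstruction by tilting away from the Ritz vectors.

\begin{thm}\label{sound}
Suppose that $\Gamma$ refutes every set of size $q$, and that one of the following holds:

\noindent (i) $\eps=t^{3m+1}$;

\noindent (ii) $\eps=t^{2m+1}$, and $\|P_SG^T\omega\|\ge\|\omega\|/\Gamma$ for every $S$ of size $q$ and every $\omega\in\C^{md}$.

\noindent Then every subspace $\X\subset\V$ of dimension at least $q$ satisfies
\[
\rho(\X)>\eps\,t^{-m}\,\Gamma^{-7}.
\]
\end{thm}
\begin{proof}
By Lemma \ref{basic}(a), we may take $\dim\X=q$. Write $\X=U\Y$ and $\rho=\rho(\X)$, and let $P$ be the orthogonal projector onto $\Y$. Assume that $\rho\le\eps t^{-m}\Gamma^{-7}$. As $e_n\perp\V$, equation (\ref{arn}) gives
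\begin{equation}\label{split}
t^2\dist(U\Xi z,\X)^2+\eps^2|c^Tz|^2\le\rho^2\|Uz\|^2\qquad\text{for all }z\in\Y.
\end{equation}
The first term and (\ref{Ub}) show that $t^{m+1}\dist(\Xi z,\Y)\le2\Gamma\rho\|z\|$. So Lemma \ref{coord} gives a set $S$ of size $q$ for which
\begin{equation}\label{phi}
\phi:=\|P-P_S\|\le4\Gamma^2\rho\,t^{-m-1}\le4\Gamma^{-5}\eps\,t^{-2m-1}\le\frac1{6\Gamma^4}.
\end{equation}
Take $y$ as in (\ref{cert}) for this set, and put $y'=Py$. Then
\begin{equation}\label{yprime}
\|y'\|\le\Gamma,\qquad\|y'-y\|\le\phi\Gamma,\qquad\|Gy'\|\le\phi\Gamma^2.
\end{equation}
We claim that some $z\in\Y$ satisfies
\begin{equation}\label{z}
\|z-y\|\le3\phi\Gamma^3\qquad\text{and}\qquad\|Uz\|\le2\Gamma^2t^m.
\end{equation}

In case (i), inequality (\ref{phi}) also gives $\phi\le t^m$. So $z=y'$ satisfies (\ref{z}), by (\ref{Ub}) and (\ref{yprime}).

In case (ii), we have $\|PG^T\omega\|\ge(1/\Gamma-\phi\Gamma)\|\omega\|\ge\|\omega\|/(2\Gamma)$ for all $\omega$. Thus $GP$ has full row rank. Its pseudoinverse $(GP)^+$ has norm at most $2\Gamma$, and its range lies in $\Y$. Put $z=y'-(GP)^+Gy'$. Then $z\in\Y$, $Gz=0$, and
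\[
\|z-y\|\le\phi\Gamma+2\phi\Gamma^3\le3\phi\Gamma^3.
\]
In particular $\|z\|\le2\Gamma$, and (\ref{Ub}) gives $\|Uz\|\le2\Gamma^2t^m$. This proves the claim.

Now (\ref{cert}), (\ref{phi}) and (\ref{z}) give $|c^Tz|\ge1-3\phi\Gamma^4\ge1/2$. The second term of (\ref{split}) then yields
\[
\eps/2\le2\Gamma^2t^m\rho\le2\Gamma^{-5}\eps,
\]
which is impossible.
\end{proof}

Thus the residual norms in Lemma \ref{complete} and Theorem \ref{sound} differ by the factor $K$, apart from a fixed power of $\Gamma$. Case (ii) reaches this ratio with a larger $\eps$, which is needed for the exponent $1/2$ below.

\section{Main results}
We first record the upper bound.

\begin{thm}\label{mainup}
There is a deterministic polynomial-time algorithm with the following property. Given $A$ with $\|A\|\le1$, a basis of $\V$, an integer $1\le p\le\dim\V$ and a tolerance $0<\delta\le1$, it returns a $p$-dimensional subspace $\widehat\X\subset\V$ such that
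\[
\rho(\widehat\X)\le64p^{3/2}\,\kappa(\X)\,(\rho(\X)+\delta)
\]
for every $p$-dimensional $\X\subset\V$. The subspace also satisfies (\ref{up2}). In particular, $\rho(\widehat\X)\le64p^2(\rho_p+\delta)$ when $A$ is normal.
\end{thm}
\begin{proof}
The bounds are those of Theorem \ref{compare}. By Theorem \ref{exchange}, the exchange method needs polynomially many admissible pairs. Lemma \ref{impl} in Section 6 computes each of them in polynomial time, without growth in the length of the numbers. The squared distances in the second step are rational and can be compared exactly.
\end{proof}

The lower bound uses two known results.

\smallskip
\noindent\emph{Linear equations} (Guruswami and Raghavendra \cite{GR}). For all fixed $\alpha,\beta>0$ with $\alpha+\beta<1$, it is NP-hard to distinguish the following two cases for a system of linear equations with integer coefficients. Either an integer assignment satisfies at least a fraction $1-\alpha$ of the equations, or no real assignment satisfies more than a fraction $\beta$ of them.

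\smallskip
\noindent\emph{Exact cover} \cite{GJ}. Given distinct three-element subsets $C_1,\dots,C_N$ of $\{1,\dots,3h\}$, with $N\ge h\ge2$, it is NP-complete to decide whether $h$ of them cover this set.

\smallskip
In the next theorem, an \emph{instance} consists of a real matrix $A$ of order $n$ with $\|A\|\le1$, a $k$-dimensional Krylov subspace $\V$ of $A$ with a real starting vector, an integer $p$, and positive numbers $\eps$ and $K$ with $\kappa(A)\le K$. The instance is \emph{positive} if $\V$ has a $p$-dimensional subspace $\X$ with $\rho(\X)\le\eps$ and $\kappa(\X)\le K$.

\begin{thm}\label{mainlow}
Fix a rational number $0<\gamma<1/2$ and an integer $b\ge1$. For each of the following three classes, it is NP-hard to distinguish the positive instances from the instances in that class.

\noindent a) Instances in which every subspace of $\V$ of dimension at least $\gamma k$ has residual norm larger than $2^{n^b}K^{1-\gamma}\eps$. This holds even under the restriction $p\ge(1-\gamma)k$.

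\noindent b) Instances with $\rho_p>2^{n^b}\eps^{1/2+\gamma}$. This holds even under the restriction $K\le\eps^{-1/2}$.

\noindent c) Instances with $\rho_p>n^bK^{1-\gamma}\eps$. This holds even when $K$ and $1/\eps$ are bounded by a polynomial in $n$, which depends on $b$ and $\gamma$.
\end{thm}
\begin{proof}
In each part we choose a system (\ref{sys}), apply the construction of Section 4, and divide $A$ by $2\Gamma$. Lemma \ref{structure} shows that the result is an instance. If Lemma \ref{complete} applies to a set of size $p$, the instance is positive. If Theorem \ref{sound} applies, then every subspace of $\V$ of dimension at least $q$ has residual norm larger than
\begin{equation}\label{no}
\eps\,t^{-m}\Gamma^{-9}=\eps K\Gamma^{-12}.
\end{equation}

In parts (a) and (b), the parameters are chosen as follows. A consistent integer linear system has a solution whose entries are zero or quotients of minors of its augmented matrix. This applies to the vector $w$ of Lemma \ref{complete}. It also applies to the vector $y$ of (\ref{cert}), which exists, apart from the bound on its norm, exactly when the system
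\begin{equation}\label{big}
(G^T\omega)_i=c_i,\qquad i\in S,
\end{equation}
is inconsistent. Further, if $GP_S$ has full row rank, then $\det(GP_SG^T)\ge1$. Its least singular value is then at least $\|G\|^{1-md}$. By Hadamard's inequality we can therefore compute one integer $\Gamma$, with polynomially many digits, that satisfies (\ref{par}) and provides all these bounds for all sets $S$. We put
\[
t=\Gamma^{-J},\qquad J=\lceil(12+n^b)/\gamma\rceil.
\]
The order $n$ does not depend on $t$, so the instance is computed in polynomial time.

\smallskip
a) Take a system of $k$ equations from the theorem of Guruswami and Raghavendra, with $\alpha=\beta=\gamma/2$. We first make its right-hand sides nonzero. Replace every equation $0=0$ by $w_0=0$, where $w_0$ is a new unknown. Then translate the $d$ unknowns by $(\ell,\ell^2,\dots,\ell^d)$, where the integer $\ell$ exceeds by two the largest modulus of a coefficient or right-hand side. Each new right-hand side is the value at $\ell$ of a nonzero integer polynomial. By Cauchy's bound on roots, it is nonzero. Neither change affects the largest number of equations that can be satisfied.

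Take $m=1$, $\eps=t^4$, $p=\lceil(1-\gamma)k\rceil$ and $q=\lceil\gamma k\rceil$. If a fraction $1-\alpha$ of the equations can be satisfied, Lemma \ref{complete} applies. In the other case, every $q$ equations are inconsistent. As $G=B$, the number $\Gamma$ refutes every set of size $q$, and Theorem \ref{sound}(i) applies. Finally,
\[
K^\gamma\ge\Gamma^{\gamma J}\ge\Gamma^{12}\,2^{n^b},
\]
so the quantity (\ref{no}) is at least $2^{n^b}K^{1-\gamma}\eps$.

\smallskip
b) From an instance of exact cover, form the integers
\[
x_0=\sum_{e=1}^{3h}(N+1)^e,\qquad x_l=\sum_{e\in C_l}(N+1)^e,\qquad l=1,\dots,N.
\]
The numbers $x_1,\dots,x_N$ are distinct and lie strictly between $0$ and $x_0$. Adding them in base $N+1$ produces no carries. Hence $h$ of them sum to $x_0$ exactly when their sets form a cover. Following the reduction for polynomial reconstruction in \cite{GRS}, consider the $N$ equations
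\begin{equation}\label{vand}
w_0+w_1x_l+\dots+w_{h-2}x_l^{h-2}=x_l^h-x_0x_l^{h-1},\qquad l=1,\dots,N,
\end{equation}
in $d=h-1$ unknowns. Their right-hand sides are nonzero. A set of $h$ of these equations is consistent exactly when its nodes $x_l$ are the roots of a monic polynomial of degree $h$ with second coefficient $-x_0$. This means that the nodes sum to $x_0$.

Take $m=\lceil1/\gamma\rceil$ and $L=Nm$. Let (\ref{sys}) consist of $L$ copies of each equation (\ref{vand}). Put $p=q=hL$ and $\eps=t^{2m+1}$. If a cover exists, Lemma \ref{complete} applies to the copies of its $h$ equations.

Suppose that no cover exists, and let $|S|=hL$. At least $h$ of the equations (\ref{vand}) have $m$ or more copies in $S$, since otherwise
\[
|S|\le(h-1)L+N(m-1)<hL.
\]
Fix $h$ such equations. Identify $\omega\in\C^{md}$ with a $\C^d$-valued polynomial $\omega(\xi)$ of degree less than $m$, so that $(G^T\omega)_i=a_i^T\omega(\xi_i)$.

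If $\omega$ solved (\ref{big}), then each of the $h$ fixed equations would be satisfied by $\omega(\xi)$ at $m$ distinct points, and hence identically in $\xi$. These equations would be consistent, and a cover would exist. So $\Gamma$ refutes $S$.

Likewise, if $P_SG^T\omega=0$, then $\omega(\xi)$ solves the homogeneous forms of the $h$ equations for every $\xi$. Their Vandermonde matrix has rank $d$, so $\omega=0$. Thus $GP_S$ has full row rank, and Theorem \ref{sound}(ii) applies.

Since $\gamma(2m+1)\ge2$ and $J\ge12+n^b$, the quantity (\ref{no}) satisfies
\[
t^{m+1}\Gamma^{-9}\ge2^{n^b}t^{m+2}\ge2^{n^b}\eps^{1/2+\gamma}.
\]
Also $K=\Gamma^3t^{-m}\le t^{-m-1/2}=\eps^{-1/2}$.

\smallskip
c) Start again from exact cover, and let $n_e$ be the number of sets that contain $e$. Take the $k=2N+3h$ equations
\[
w_l=1\quad\text{and}\quad w_l=2\quad(1\le l\le N),\qquad\sum_{l:\,e\in C_l}w_l=n_e+1\quad(1\le e\le3h).
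\]
Put $m=1$, $p=q=N+3h$ and $\Gamma=24n^2$. This $\Gamma$ satisfies (\ref{par}). A cover gives a solution of $p$ equations, with $w_l=2$ on the cover and $w_l=1$ elsewhere. So Lemma \ref{complete} applies.

Suppose that there is no cover, and let $|S|=p$. If $S$ contains both equations for some $w_l$, their difference is $0=1$. Otherwise $S$ contains exactly one equation for each $w_l$, and all equations for the elements $e$. The values so assigned violate the equation of some element. Subtracting from it the equations of its unknowns gives $0=j$ for a nonzero integer $j$. In both cases (\ref{cert}) holds with $\|y\|\le\sqrt k$.

Now take $t=\Gamma^{-J}$ with $J=\lceil(12+b)/\gamma\rceil$, and $\eps=t^4$. Theorem \ref{sound}(i) applies, and $K^\gamma\ge\Gamma^{12}n^b$. So (\ref{no}) is at least $n^bK^{1-\gamma}\eps$. As $J$ is a constant, $K$ and $1/\eps$ are polynomially bounded.
\end{proof}

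Part (a) implies that the largest number of eigenvalues that can be deflated from a Krylov subspace, at a given tolerance, is NP-hard to approximate within any constant factor. Part (c) shows that the difficulty is already present for polynomially conditioned matrices. The next corollary states the consequences for extraction methods.

\begin{cor}\label{optimal}
Let $\gamma$ and $b$ be as in Theorem \ref{mainlow}, and assume that $\mathrm P\ne\mathrm{NP}$. Neither of the following guarantees can be achieved by a polynomial-time algorithm that receives the input of Theorem \ref{mainup} and returns a subspace $\widehat\X\subset\V$, even when $\V$ is a Krylov subspace.

\noindent a) $\dim\widehat\X\ge\gamma p$ and, for every $p$-dimensional $\X\subset\V$,
\[
\rho(\widehat\X)\le2^{n^b}\max\{\kappa(\X),\kappa(A)\}^{1-\gamma}\,(\rho(\X)+\delta).
\]

\noindent b) $\dim\widehat\X=p$ and $\rho(\widehat\X)\le2^{n^b}(\rho_p+\delta)^{1/2+\gamma}$.
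\end{cor}
\begin{proof}
Run the algorithm with $\delta=\eps$ on the instances of the corresponding part of Theorem \ref{mainlow}, taken with the parameters $\gamma/2$ and $b+1$. In part (a), note that $\gamma p\ge\gamma k/2$. The residual norm guaranteed on a positive instance is less than a quarter of the lower bound on the other instances. The number $\rho(\widehat\X)^2$ is the largest eigenvalue of a rational Hermitian definite pencil, so it can be compared with a rational threshold in polynomial time. The two cases would thus be distinguished.
\end{proof}

Hence the exponent of $\kappa(\X)$ in Theorem \ref{mainup} is the best possible unless $\mathrm P=\mathrm{NP}$. We now pass to control systems. For a matrix $F$ of order $k$ and a vector $g\in\C^k$, let $\Delta_p(F,g)$ be the least norm of a perturbation of $[F\ g]$ after which $\spn\{g,Fg,F^2g,\dots\}$ has dimension at most $k-p$.

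\begin{cor}\label{control}
For each fixed $b$, it is NP-hard to approximate $\Delta_p(F,g)$ within a factor $2^{k^b}$, given real $F$ and $g$ and the integer $p$. This holds for real and for complex perturbations, in the spectral and in the Frobenius norm.
\end{cor}
\begin{proof}
Take an instance constructed for Theorem \ref{mainlow}(a), with $b+2$ in place of $b$. Let $V$ be the real orthonormal basis obtained from $U$ by the Gram-Schmidt process. By (\ref{arn}), $AV=VF^T+e_ng^T$ for some real $F$ and $g$.

The span of $g,Fg,\dots$ has codimension at least $p$ exactly when some $p$-dimensional subspace is invariant under $F^*$ and annihilated by $g^*$. For a subspace with orthonormal basis $Q$, the least perturbation that achieves this has spectral norm
\[
\left\|\begin{bmatrix}(I-QQ^*)F^*Q\\g^*Q\end{bmatrix}\right\|=\rho(\range VQ),
\]
and it is real when $Q$ is real. So $\Delta_p=\rho_p$ for complex perturbations. In the positive instances the subspace has a real basis, and a real perturbation of norm at most $\eps$ suffices.

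Finally, $\Delta_p$ is $1$-Lipschitz, and a rational approximation of $[F\ g]$ within $\eps$ can be computed in polynomial time. Passing to the Frobenius norm changes $\Delta_p$ by a factor of at most $\sqrt k$. Since $n>k$, the remaining gap exceeds the square of $2^{k^b}$.
\end{proof}

For normal matrices, Theorem \ref{mainup} loses only a polynomial factor. The last result shows that some loss remains even in the symmetric case, if arbitrary search spaces are allowed.

\begin{thm}\label{symm}
For real symmetric $A$ and a given subspace $\V$, it is NP-hard to distinguish $\rho_p\le\eta$ from $\rho_p>1.1\,\eta$, where $p$ and $\eta$ are part of the input.
\end{thm}
\begin{proof}
It is NP-complete to decide whether a graph with $k$ vertices and maximum degree at most three has $p$ independent vertices \cite{GJ}. Let $C$ be its edge-vertex incidence matrix. Append rows with a single entry $1$ until every column has three ones. Then $C^TC-3I$ is the adjacency matrix, and $\|C\|\le\sqrt6$. Put
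\[
\eps=\frac1{200k},\qquad\eta=\frac74\,\eps,\qquad
A=\begin{bmatrix}\Xi&\eps C^T\\\eps C&0\end{bmatrix},\qquad\V=\C^k\oplus\{0\}.
\]
An independent set $S$ of size $p$ gives $\rho(\C^S\oplus\{0\})=\sqrt3\,\eps\le\eta$.

Suppose that there is no such set. Let $P$ be the orthogonal projector of $\C^k$ onto a $p$-dimensional subspace of $\V$ with residual norm $\rho\le2\eps$. Lemma \ref{coord} gives a set $S$ of size $p$ with $\|P-P_S\|\le1/50$. As $S$ contains an edge, $\|CP_S\|\ge2$. Hence
\[
\rho\ge\eps\|CP\|\ge(2-\sqrt6/50)\,\eps>1.1\,\eta.
\]
Since also $2\eps>1.1\,\eta$, we have $\rho_p>1.1\,\eta$.
\end{proof}

\section{Implementation and an example}
\subsection{Implementation details}
It remains to compute the admissible pairs of Section 3. The maximum in (\ref{mu}) is a weighted form of the problem for $p=1$, and its nonconvex part has only two real variables. We use the following case of the decision procedure of Renegar \cite{Renegar}. Whether a real polynomial in two variables with rational coefficients has a zero in a given closed rational rectangle can be decided in time polynomial in its degree and in the bit length of the data.

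\begin{lem}\label{impl}
Let $\|A\|\le1$. Given $A$, a basis $V$ of $\V$, the tolerance $\delta$ and a basis of a proper subspace $\Z\subset\V$, a pair admissible for $\Z$ can be computed in polynomial time. Its bit length is bounded by a polynomial in the bit length of $A$, $V$ and $\delta$ alone.
\end{lem}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\Z$. For $s\ge1/2$, put
\[
M_s(\theta)=V^*\big(s^2(A-\theta I)^*(A-\theta I)+s^2\delta^2I-(I-\Pi)\big)V.
\]
For $y=Vx$ we have $x^*M_s(\theta)x=s^2r(y,\theta)^2-\dist(y,\Z)^2$. So $\mu(\Z)\ge s$ exactly when $M_s(\theta)$ fails to be positive definite for some $\theta$. It is positive definite for $|\theta|>3$. By continuity, $\mu(\Z)\ge s$ exactly when $\det M_s(\theta)$ has a zero, and all zeros satisfy $|\theta|\le3$.

This determinant is a real polynomial of degree at most $2k$ in $\operatorname{Re}\theta$ and $\operatorname{Im}\theta$. Its coefficients can be found by interpolation. By testing $s=1/2,1,2,\dots$, we find a power of two with $s\le\mu(\Z)<2s$. Repeated quartering of the square $[-4,4]^2$ then gives a dyadic point $\theta$ within $\delta$ of a zero $\theta_0$. Both searches take $O(\log(2/\delta))$ tests.

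For every $y$ we have $r(y,\theta)\le r(y,\theta_0)+\delta\|y\|\le2r(y,\theta_0)$. Hence the rational matrix $M_{s/2}(\theta)$ is not positive definite. Symmetric Gaussian elimination, stopped at the first nonpositive pivot, gives a rational $x\ne0$ with $x^*M_{s/2}(\theta)x\le0$. Scale $x$ so that $y=Vx$ satisfies $1/4\le r(y,\theta)\le1/2$. Then $\dist(y,\Z)\ge s/8$.

Finally, round $x$ to a dyadic grid, depending only on $V$, so that $y$ changes by at most $1/32\le s/16$. As $|\theta|\le4$, the function $r(\cdot,\theta)$ is a norm bounded by $6\|\cdot\|$. So after rounding,
\[
r(y,\theta)\le1\qquad\text{and}\qquad\dist(y,\Z)\ge s/16\ge\mu(\Z)/32.
\]
The bit length is bounded as claimed, because $\|x\|\le1/(\delta\sigma_{\min}(V))$ and neither grid depends on $\Z$.
\end{proof}

This establishes polynomial time. We make no claim about practical efficiency, and we report no numerical experiments.

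\subsection{An example}
A small case of Section 4 shows why the residual norms of single vectors are a poor guide.

\begin{eg}\rm
Take $m=d=1$ and the three equations $w=1$, $w=2$, $w=2$. The Ritz vectors are $u_i=((i+2)t\,e_i,\,1,\,0)\in\C^5$. After normalization and for small $t$, their residual norms are close to $\eps$, $2\eps$ and $2\eps$. The last two equations are consistent, and the proof of Lemma \ref{complete} gives
\[
\rho(\spn\{u_2,u_3\})\le2\eps.
\]
For $i=2,3$, the vector $u_i-u_1$ has norm less than $6t$, while $A(u_i-u_1)$ is at distance $\eps$ from $\V$. Therefore
\[
\rho(\spn\{u_1,u_i\})\ge\eps/(6t).
\]
So every pair of Ritz vectors that includes the best one is worse, by a factor of at least $1/(12t)$, than the pair that omits it.
\end{eg}

\section{Conclusions}
For a single vector, the least residual norm in a search space can be approximated in polynomial time. For a subspace whose dimension is part of the input, this paper has shown that the task is NP-hard, even approximately and even in a Krylov subspace. A polynomial-time method can come within a factor $64p^{3/2}\kappa(\X)$ of every subspace $\X$, up to a tolerance. Unless $\mathrm P=\mathrm{NP}$, no smaller power of $\kappa(\X)$ suffices.

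The closest earlier work is of a different kind. Jia and Stewart \cite{JS} prove that the Rayleigh-Ritz approximations to an eigenspace converge under a uniform separation condition. Their refined vectors, like the randomized method of \cite{Shao}, remove that condition for a simple eigenpair. Kressner, Mengi, Naki\'c and Truhar \cite{KMNT} express the distance to a pencil with $p$ eigenvalues through a singular value, optimized over $p$ complex shifts and further parameters. Corollary \ref{control} shows that this distance is hard to approximate when $p$ grows. Known hardness results on controllability, such as that of Olshevsky \cite{Ols}, also encode a combinatorial problem in eigenvectors, but they rely on a sparsity constraint. Here the perturbation is unstructured.

The results have three limits. First, the hardness lies in choosing which $p$ eigenvalues to take. It says nothing about extraction when the wanted eigenvalues are prescribed. Second, in terms of $\kappa(A)$ alone, we have only placed the best exponent between one and two. Third, Theorem \ref{mainup} attains a residual norm of order $p^{3/2}\eps^{1/2}$ when some subspace has $\rho(\X)\le\eps$ and $\kappa(\X)\le\eps^{-1/2}$, and Theorem \ref{mainlow}(b) shows that the exponent $1/2$ is optimal on this class unless $\mathrm P=\mathrm{NP}$. We do not know whether half of the digits can be recovered in polynomial time without any assumption on conditioning.

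\begin{thebibliography}{99}
\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, {\em J. Comput. System Sci.}, 74, 97--114, 2008.
\bibitem{BEGM} G. Boutry, M. Elad, G. H. Golub and P. Milanfar, The generalized eigenvalue problem for nonsquare pencils using a minimal perturbation approach, {\em SIAM J. Matrix Anal. Appl.}, 27, 582--601, 2005.
\bibitem{BBM} K. Braman, R. Byers and R. Mathias, The multishift QR algorithm. Part II: Aggressive early deflation, {\em SIAM J. Matrix Anal. Appl.}, 23, 948--973, 2002.
\bibitem{BLO} J. V. Burke, A. S. Lewis and M. L. Overton, Pseudospectral components and the distance to uncontrollability, {\em SIAM J. Matrix Anal. Appl.}, 26, 350--361, 2004.
\bibitem{EM} A. Edelman and Y. Ma, Staircase failures explained by orthogonal versal forms, {\em SIAM J. Matrix Anal. Appl.}, 21, 1004--1025, 2000.
\bibitem{Eising} R. Eising, Between controllable and uncontrollable, {\em Systems Control Lett.}, 4, 263--264, 1984.
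\bibitem{GJ} M. R. Garey and D. S. Johnson, {\em Computers and Intractability}, Freeman, San Francisco, 1979.
\bibitem{GRS} O. Goldreich, R. Rubinfeld and M. Sudan, Learning polynomials with queries: the highly noisy case, {\em SIAM J. Discrete Math.}, 13, 535--570, 2000.
\bibitem{Gu} M. Gu, New methods for estimating the distance to uncontrollability, {\em SIAM J. Matrix Anal. Appl.}, 21, 989--1003, 2000.
\bibitem{GE} M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, {\em SIAM J. Sci. Comput.}, 17, 848--869, 1996.
\bibitem{GR} V. Guruswami and P. Raghavendra, Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers, {\em ACM Trans. Comput. Theory}, 1:2, Article 6, 2009.
\bibitem{Jia97} Z. Jia, Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems, {\em Linear Algebra Appl.}, 259, 1--23, 1997.
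\bibitem{Jia04} Z. Jia, Some theoretical comparisons of refined Ritz vectors and Ritz vectors, {\em Sci. China Ser. A}, 47 Suppl., 222--233, 2004.
\bibitem{JS} Z. Jia and G. W. Stewart, An analysis of the Rayleigh-Ritz method for approximating eigenspaces, {\em Math. Comp.}, 70, 637--647, 2001.
\bibitem{KMNT} D. Kressner, E. Mengi, I. Naki\'c and N. Truhar, Generalized eigenvalue problems with specified eigenvalues, {\em IMA J. Numer. Anal.}, 34, 480--501, 2014.
\bibitem{Ols} A. Olshevsky, Minimal controllability problems, {\em IEEE Trans. Control Netw. Syst.}, 1, 249--258, 2014.
\bibitem{Paige} C. C. Paige, Properties of numerical algorithms related to computing controllability, {\em IEEE Trans. Automat. Control}, 26, 130--138, 1981.
\bibitem{Ravi} M. Ravibabu, On residual norms in the Rayleigh-Ritz and refined projection methods, arXiv:1902.08057, 2019.
\bibitem{Renegar} J. Renegar, On the computational complexity and geometry of the first-order theory of the reals. Part I, {\em J. Symbolic Comput.}, 13, 255--299, 1992.
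\bibitem{Shao} N. Shao, Stabilizing the Rayleigh-Ritz procedure by randomization, arXiv:2604.01037, 2026.
\bibitem{KS} G. W. Stewart, A Krylov-Schur algorithm for large eigenproblems, {\em SIAM J. Matrix Anal. Appl.}, 23, 601--614, 2001.
\end{thebibliography}
\end{document}
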